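# How Long May a Parameter Stay Frozen? A Sharp Worst-Case Stability Threshold for Federated Averaging With Parameter Freezing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive Parameter Freezing (APF) saves communication in federated learning by freezing parameters for periods that grow as long as they look stable. We ask how long such periods can be before training becomes unstable. We consider $K\ge2$ exact local gradient steps of size $\eta\le1/L$, full participation, and convex $L$-smooth clients whose average is $\mu$-strongly convex. Let $\kappa=L/\mu$ and $s=(K-1)\eta L$, and suppose that every parameter is active at least once in any $B$ consecutive rounds. We prove that the largest $B$ that keeps the model bounded, over all instances and schedules, is $(64+o(1))/(\kappa s^2)$ as $\kappa\to\infty$ and $s\sqrt\kappa\to0$. With a fixed margin inside our stability condition, and for $\kappa,B\ge2$, the worst-case error due to client drift grows linearly in $B$. We also show that for large $K$, the APF controller itself can diverge on two parameters while passing every stability check after the first two rounds. For quadratic clients, restoring frozen values once per round instead of once per local step removes the instability.**

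***Index Terms*—Client drift, federated learning, parameter freezing, stability.**

## I. Introduction

Federated averaging (FedAvg) [2] alternates between local training on clients and averaging on a server. To reduce its traffic, Chen et al. [1] proposed APF, which freezes a parameter once its recent updates nearly cancel. A frozen parameter is not transmitted, and it is restored to its old value after every local step. Its freezing period grows additively for as long as it passes a stability check, with no upper limit.

The design rests on the premise that a long freezing period is harmless to a parameter that keeps looking stable. The analysis in [1] assumes this premise: its Assumption 4 bounds the error caused by freezing independently of the period. That analysis also treats a whole round as one gradient step. We drop both simplifications and ask: *how long may a parameter stay frozen?*

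One might expect long periods only to slow training down. With one small exact gradient step per round this is so, because every round decreases the loss. With two or more steps, however, the clients drift apart in a way that depends on which parameters are frozen. A rarely active parameter receives this drift in full each time it thaws, and it has few chances to correct it. We find that this effect has a sharp threshold.

For exact gradients and convex smooth clients with a strongly convex average, our contributions are as follows:

- We prove linear convergence, up to a drift term, under every schedule with $\frac18s\sqrt{\kappa B}+5s(\sqrt\kappa+\sqrt B)<1$. We do not assume bounded gradients or uniformly bounded heterogeneity (Theorem 1).
- For $\kappa,B\ge2$, we construct two quadratic clients on which a periodic schedule diverges once $\frac{s}{8(1+s)}\sqrt{(\kappa-1)(B-3/2)}>1$. Thus the leading constant is exact. The same construction matches the drift term up to a constant factor (Theorem 2 and Corollary 1).
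- We show that APF's own check does not prevent divergence when $K$ is large, even with its default threshold and smoothing factor (Theorem 3).
- We trace the instability, for quadratic clients, to the placement of the rollback (Proposition 1).

## II. Background

### A. Parameter Freezing: The Basics

There are $n$ clients with losses $F_i:\mathbb R^d\to\mathbb R$, and the global loss is $F=\frac1n\sum_iF_i$. In round $t=0,1,\dots$, all clients share a diagonal 0/1 matrix $M_t$ whose ones mark the *active* parameters. They compute

$$y_{i,0}=x_t,\qquad y_{i,k+1}=y_{i,k}-\eta M_t\nabla F_i(y_{i,k}),\qquad x_{t+1}=\frac1n\sum_i y_{i,K}.\tag{1}$$

This is the per-step rollback of [1, Algorithm 1], with exact gradients. Throughout, $K\ge2$, $0<\eta\le1/L$ and $s=(K-1)\eta L$.

*Assumption 1. (Convexity and Smoothness.)* Each $F_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.

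Let $x^\star$ minimize $F$, and write

$$\kappa=\frac L\mu,\qquad \Phi(x)=F(x)-F(x^\star),\qquad G(x)^2=\frac1n\sum_i\|\nabla F_i(x)\|^2,\qquad \zeta=G(x^\star).$$

We call $(M_t)$ a *$B$-schedule* if each parameter is active at least once in any $B$ consecutive rounds. Equivalently, no freezing period exceeds $B-1$. The masks may depend on the iterates.

### B. Prior Analyses and Their Limitations

The convergence theorem of [1] concerns one gradient step per round, under bounded gradients and the assumption described above. FedPart [3] and ParaBlock [4] analyze local steps on a shared block of parameters. They bound the gradient of the active block, assuming bounded gradients and uniformly bounded gradient dissimilarity, respectively. Deng et al. [5] analyze random and rolling sub-models, whose masked weights are set to zero. Their strongly convex results project onto a bounded domain and have a residual error due to masking.

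*Limitation of Existing Guarantees.* None of these results relates the step size to the freezing period. Their boundedness assumptions also exclude the effect we study, since two unconstrained quadratics with different Hessians violate all of them. To our knowledge, no earlier work gives the order of the safe freezing period for (1).

## III. Motivating Exploration

We first determine what one round computes. In this section and the proofs of Section IV, we scale the losses and the step size so that $L=1$.

We use two standard inequalities for a convex 1-smooth function $f$ [6, Theorem 2.1.5]:

$$\big\|\nabla f(y)-\nabla f(z)-\tfrac12(y-z)\big\|\le\tfrac12\|y-z\|,\tag{2}$$

$$\|\nabla f(y)-\nabla f(z)\|^2\le2\big(f(y)-f(z)-\langle\nabla f(z),y-z\rangle\big).$$

The first implies that a gradient step of size at most 1 is nonexpansive. Averaging the second over the clients at $z=x^\star$, and using $2\mu\Phi\le\|\nabla F\|^2$, gives

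$$|G(x)-\zeta|\le\sqrt{2\Phi(x)}\le\sqrt\kappa\,\|\nabla F(x)\|.\tag{3}$$

Let $F_i^h(x)=\min_z\{F_i(z)+\|z-x\|^2/(2h)\}$ be the Moreau envelope, with $F_i^0=F_i$. Its minimizer $z$ is a nonexpansive function of $x$ and satisfies $z=x-h\nabla F_i(z)$. Moreover, $\nabla F_i^h(x)=\nabla F_i(z)$. Hence the following function is 1-smooth:

$$V=\frac1{nK}\sum_{i=1}^n\sum_{k=0}^{K-1}F_i^{h_k},\qquad h_k=\frac{k\eta}2.$$

The choice $h_k=k\eta/2$ places $V$ halfway between freezing everything and freezing nothing.

*Lemma 1 (One Round).* Under Assumption 1 with $L=1$ and $s\le1$,

$$\|\nabla V-\nabla F\|\le\frac s4G,\qquad 0\le V-F+\frac s8G^2\le\frac{s^2}{16}G^2.\tag{4}$$

Moreover, with $\tau=K\eta(1-s/8)$, every round of (1) has the form

$$x_{t+1}=x_t-\tau M_t\big(\nabla V(x_t)+e_t\big),\qquad \|e_t\|\le\frac s8(1+5s)\,G(x_t).\tag{5}$$

*Proof.* Fix $i$ and $k$. Write $x=x_t$, $M=M_t$, $h=h_k$ and $g=\nabla F_i(x)$, and let $z$ be the minimizer above. Monotonicity of $\nabla F_i$ gives $\|\nabla F_i(z)\|\le\|g\|$. Therefore

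$$\|\nabla F_i^h(x)-g\|\le h\|g\|,\qquad\|z-x+hg\|\le h^2\|g\|.$$

Convexity, and smoothness at the trial point $x-hg$, give

$$0\le F_i^h(x)-F_i(x)+\tfrac h2\|g\|^2\le\tfrac{h^2}2\|g\|^2.$$

The mean of $h_k$ is $s/4$, and the mean of $h_k^2$ is at most $s^2/8$. Averaging over $i$ and $k$ proves (4).

The local iteration is gradient descent on the restriction of $F_i$ to $x+\operatorname{range}M$. By nonexpansiveness its steps do not grow, so $\|y_{i,l}-x\|\le l\eta\|g\|$. Consequently,

$$\|y_{i,k}-x+2hMg\|\le\eta\sum_{l<k}l\eta\|g\|\le2h^2\|g\|.$$

Put $\Sigma=2M-I$, which is orthogonal. Then $y_{i,k}-z=-h\Sigma g+r$ with $\|r\|\le3h^2\|g\|$, and (2) yields

$$\big\|\nabla F_i(y_{i,k})-\nabla F_i^h(x)+\tfrac h2\Sigma g\big\|\le\big(\tfrac h2+3h^2\big)\|g\|.$$

After averaging,

$$\frac1{nK}\sum_{i,k}\nabla F_i(y_{i,k})=\nabla V(x)-\frac s8\Sigma\nabla F(x)+e',\qquad\|e'\|\le\frac s8(1+3s)G(x).$$

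Multiply by $K\eta M$ and use $M\Sigma=M$. Replacing $\nabla F$ by $\nabla V$ adds an error of at most $s^2G/32$, by (4). Finally, $(1+4s)/(1-s/8)\le1+5s$, which proves (5). ∎

Lemma 1 suggests where the threshold lies. In $B$ rounds, a parameter may receive only one useful update. The $B$ errors may fall on different parameters, and so reach a total norm of about $\sqrt B\,sG/8$. By (3), $G$ can be as large as $\sqrt\kappa\|\nabla F\|$ even when $\zeta=0$. The errors should therefore win when $s\sqrt{\kappa B}>8$. We next prove both directions of this prediction.

## IV. The Longest Safe Freezing Period

### A. Convergence Analysis

*Theorem 1 (Convergence Below the Threshold).* Suppose Assumption 1 holds and, for some $\varepsilon\in(0,1)$,

$$\frac{s\sqrt{\kappa B}}8+5s\big(\sqrt\kappa+\sqrt B\big)\le1-\varepsilon.\tag{6}$$

Then, for every $B$-schedule and every $m\ge0$,

$$\Phi(x_{mB})\le\frac32\Big(1-\frac{\varepsilon K\eta\mu}4\Big)^m\Phi(x_0)+\frac{3s^2B\zeta^2}{\varepsilon^2\mu}.\tag{7}$$

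*Proof.* Put $\delta=s\sqrt{\kappa B}/8$ and $\sigma=s(\sqrt\kappa+\sqrt B)$. By (6), $\sigma\le1/5$. Hence $s\le\sigma/2\le1/10$ and $\tau\le2s\le1/5$.

*Step 1: The errors.* By (3) and (4), $G\le\zeta+\sqrt\kappa\|\nabla V\|+\sigma G/4$. Also $(1+5s)/(1-\sigma/4)\le1+3\sigma$. So (5) gives

$$\|e_t\|\le\frac{\delta'}{\sqrt B}\big(\|\nabla V(x_t)\|+\zeta'\big),\qquad\delta'=\delta(1+3\sigma),\quad\zeta'=\frac{\zeta}{\sqrt\kappa}.\tag{8}$$

With $\phi=1-\sigma\ge4/5$, we have $\delta'\le\phi-\varepsilon$ and $\delta'\zeta'\le s\sqrt B\zeta/5$.

*Step 2: One window.* Consider rounds $0,\dots,B-1$. Let $a_t=M_t\nabla V(x_t)$ and $b_t=M_te_t$. Define

$$X^2=\sum_t\|a_t\|^2,\quad Y^2=\sum_t\|b_t\|^2,\quad Z^2=\sum_t\|a_t+b_t\|^2,\quad\Gamma=\max_{0\le t<B}\|\nabla V(x_t)\|.$$

We have $2\langle a_t,a_t+b_t\rangle=\|a_t\|^2+\|a_t+b_t\|^2-\|b_t\|^2$. Smoothness of $V$ therefore gives

$$V(x_B)-V(x_0)\le-\frac\tau2\big(X^2+(1-\tau)Z^2-Y^2\big).\tag{9}$$

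By (8), $Y\le\delta'(\Gamma+\zeta')$.

Each parameter $j$ is active in some round $t_j$ of the window. For any round $t'$ in the window,

$$|\partial_jV(x_{t'})|\le|\partial_jV(x_{t_j})|+\sum_t|\partial_jV(x_{t+1})-\partial_jV(x_t)|.$$

Take the Euclidean norm over $j$, and apply Cauchy–Schwarz to the sum over $t$. This gives $\Gamma\le X+\tau\sqrt BZ\le X+2\sigma Z$. Another use of Cauchy–Schwarz gives

$$X^2+(1-\tau)Z^2\ge\frac{\Gamma^2}{1+5\sigma^2}\ge\phi^2\Gamma^2.$$

By convexity of the square,

$$Y^2\le\phi\delta'\Gamma^2+\frac{\phi\,\delta'^2\zeta'^2}{\phi-\delta'}.$$

Substituting both bounds into (9), we obtain

$$V(x_B)-V(x_0)\le-\frac\tau2\Big(\frac{4\varepsilon}5\|\nabla V(x_0)\|^2-\frac{s^2B\zeta^2}{25\varepsilon}\Big).\tag{10}$$

*Step 3: From $V$ back to $F$.* Let $W=V-F(x^\star)+s\zeta^2/8$. By (3) and (4),

$$|W-\Phi|\le\frac s8\big(2\Phi+2\zeta\sqrt{2\Phi}\big)+\frac{s^2}{16}(4\Phi+2\zeta^2)\le\frac\Phi5+\frac{s^2\zeta^2}2.\tag{11}$$

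Here we used $s\zeta\sqrt{2\Phi}/4\le\Phi/8+s^2\zeta^2/4$. Again by (3) and (4), $\frac{19}{20}\|\nabla F\|\le\|\nabla V\|+s\zeta/4$. Hence

$$\|\nabla V\|^2\ge\frac9{10}\mu\Phi-\frac{s^2\zeta^2}{16}\ge\frac34\mu W-\frac{s^2\zeta^2}2.$$

Put $\varrho=1-\frac3{10}\varepsilon\tau\mu$ and $R=s^2B\zeta^2/(\varepsilon^2\mu)$, so that $R\ge s^2\zeta^2$. Then (10) implies

$$W(x_B)\le\varrho\,W(x_0)+(1-\varrho)\tfrac{11}{15}R.$$

Iterate over the windows and apply (11) at both ends:

$$\Phi(x_{mB})\le\tfrac32\varrho^m\Phi(x_0)+\tfrac54\big(1+\tfrac{11}{15}\big)R.$$

Since $\varrho\le1-\varepsilon K\eta\mu/4$, this proves (7). ∎

Theorem 1 can be applied from any starting round. Thus the whole trajectory is bounded, and it converges linearly to $x^\star$ when $\zeta=0$.

### B. A Matching Divergent Schedule

We now make the errors of Lemma 1 add up. The construction has two groups of parameters. The second group stays exactly at its optimum on the server, but its changing mask pushes the first group outward.

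*Theorem 2 (Divergence Above the Threshold).* Let $\kappa\ge2$, $B\ge2$ and $\zeta\ge0$. There are two quadratic clients satisfying Assumption 1 with $G(x^\star)=\zeta$, and a periodic $B$-schedule, such that the following hold for all $K\ge2$ and $\eta\le1/L$.

(a) Suppose $\zeta=0$ and

$$\Lambda:=\frac s{8(1+s)}\sqrt{(\kappa-1)(B-3/2)}>1.$$

Then the iterates diverge exponentially from almost every initial point.

(b) If $x_0=x^\star$, then

$$\liminf_{t\to\infty}\Phi(x_t)\ge\frac{s^2(B-3/2)\,\zeta^2}{128(1+s)^2\mu}.$$

*Proof.* *Step 1: The clients.* Put $r=\lfloor B/2\rfloor$ and $\theta=r/B$. Take a family of $D$ subsets of $\{1,\dots,B\}$, each of size $r$, in which all points occur equally often and all pairs occur equally often. The family of all $r$-subsets is one choice.

Let $N$ be its $B\times D$ incidence matrix. Let $v\in\mathbb R^B$ and $w\in\mathbb R^D$ be the normalized all-ones vectors, and put $\Pi=I-vv^T$. Each point lies in $\theta D$ sets, and each pair lies in $\theta D(r-1)/(B-1)$ sets. Thus

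$$\Pi NN^T=\theta D\omega^2\Pi,\qquad\omega^2=\frac{B-r}{B-1}\le1.$$

The matrix $U=\Pi N/(\omega\sqrt{\theta D})$ therefore satisfies $UU^T=\Pi$, $U^Tv=0$ and $Uw=0$.

With $\beta=\sqrt{\mu(1-\mu)}$ and $C=\frac12U+\beta vw^T$, define

$$H_\pm=\begin{pmatrix}\frac12I-(\frac12-\mu)vv^T&\pm C\\ \pm C^T&\frac12I+(\frac12-\mu)ww^T\end{pmatrix}.$$

For $x=(z,z')\in\mathbb R^B\times\mathbb R^D$, the two losses are $F_\pm(x)=\frac12x^TH_\pm x\pm\zeta\langle w,z'\rangle$.

On the span of $(v,0)$ and $(0,w)$, the matrix $H_\pm$ is an orthogonal projection. On the orthogonal complement it acts as

$$\frac12\begin{pmatrix}I&\pm U\\ \pm U^T&I\end{pmatrix}.$$

Hence $0\preceq H_\pm\preceq I$. The average Hessian has eigenvalues $\mu$, $1/2$ and $1-\mu$, and $\mu\le1/2$. So Assumption 1 holds, $x^\star=0$ and $G(0)=\zeta$.

*Step 2: The schedule.* Cycle through $j=1,\dots,B$. In the round for $j$, activate $z_j$ and every $z'_S$ with $j\in S$. This is a $B$-schedule.

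Since $F_-(z,z')=F_+(z,-z')$, local trajectories that start from $z'=0$ are mirror images. The server therefore keeps $z'=0$, and its new $z$ equals that of client $+$.

Let $e_j$ be the $j$th unit vector, and let $\chi=N^Te_j/\sqrt{\theta D}$. Then $\|\chi\|=1$, $U\chi=\omega\Pi e_j$ and $\langle w,\chi\rangle=\sqrt\theta$. Both $C^Te_j$ and $w$ are constant on the sets that contain $j$. Hence the plane spanned by $(e_j,0)$ and $(0,\chi)$ is invariant under $MH_+M$, where $M$ is the current mask. On this plane, $MH_+M$ acts as

$$\hat H=\begin{pmatrix}a&b\\b&c\end{pmatrix},\quad a=\frac12-\frac{1/2-\mu}B,\quad c=\frac12+\Big(\frac12-\mu\Big)\theta,$$

$$b=\frac12\sqrt{\frac{(1-\theta)(B-1)}B}+\beta\sqrt{\frac\theta B}.$$

Write $\bar z$ for the mean entry of $z$. The two components of $\nabla F_+(z,0)$ in the plane are

$$g_1=\tfrac12(z_j-\bar z)+\mu\bar z,\qquad g_2=\tfrac\omega2(z_j-\bar z)+\beta\sqrt r\,\bar z+\zeta\sqrt\theta.$$

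The local displacement is $-\eta\sum_{k<K}(I-\eta MH_+M)^kM\nabla F_+(z,0)$. Define

$$(p_k,-q_k)^T=(I-\eta\hat H)^k(1,0)^T,\qquad\bar p=\eta\sum_{k<K}p_k,\qquad\bar q=\eta\sum_{k<K}q_k.$$

Since $MH_+M$ is symmetric, the round changes $z$ by

$$z_j\leftarrow z_j-\bar p\,g_1+\bar q\,g_2.\tag{12}$$

*Step 3: The coefficients.* We have

$$p_{k+1}=(1-\eta a)p_k+\eta bq_k,\qquad q_{k+1}=\eta bp_k+(1-\eta c)q_k.$$

Since $0\preceq\hat H\preceq I$ and $\eta\le1$, both sequences are nonnegative, and $p_k$ is nonincreasing. Also $a\le c$, so $a+b\le\frac{a+c}2+b\le1$. It follows that

$$p_{k+1}-q_{k+1}\ge\big(1-\eta(a+b)\big)(p_k-q_k)\ge0,$$

and therefore $\bar q\le\bar p$.

In (12), the coefficient of $z_j$ is $1-\bar pa+\bar qb=p_K\ge0$. The coefficient of each other entry is

$$\frac1B\Big[\Big(\frac12-\mu\Big)\bar p-\Big(\frac\omega2-\beta\sqrt r\Big)\bar q\Big].$$

It is nonnegative because $\omega\le1$ and $\beta\sqrt r\ge\mu$. All coefficients together sum to $1+\lambda$, where $\lambda=\bar q\beta\sqrt r-\bar p\mu$. Hence, if every entry of $z$ is at least $\underline z$, then the updated entry is at least

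$$(1+\lambda)\underline z+\bar q\sqrt\theta\,\zeta.\tag{13}$$

It remains to bound $\bar q/\bar p$. The recursion gives $q_k\ge\eta b\sum_{l<k}(1-\eta)^{k-1-l}p_l$. For $0\le m<K$, we have $1-(1-\eta)^m\ge m\eta/(1+s)$. Therefore

$$\sum_{k<K}q_k\ge\frac{b\eta}{1+s}\sum_{l<K}(K-1-l)\,p_l\ge\frac{bs}{2(1+s)}\sum_{l<K}p_l.$$

The last step is Chebyshev's sum inequality for two nonincreasing sequences. Since $4\theta(1-\theta)(B-1)\ge B-3/2$, we have $b\sqrt r\ge\frac14\sqrt{B-3/2}$. Thus

$$\frac{\bar q\sqrt r}{\bar p}\ge\frac{s\sqrt{B-3/2}}{8(1+s)}.\tag{14}$$

*Step 4: The conclusions.* For (a), use $\beta/\mu=\sqrt{\kappa-1}$ in (14) to get $\lambda\ge\bar p\mu(\Lambda-1)>0$. Start with all entries of $z$ positive. By (13), each period multiplies the smallest entry by at least $1+\lambda$. The linear map of one period thus has spectral radius at least $1+\lambda$. Every initial point outside a proper subspace diverges exponentially.

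For (b), put $z_*=\bar q\sqrt\theta\,\zeta/(\bar p\mu)$. If $0\le\underline z\le z_*$, then (13) is at least $\underline z+\bar p\mu(z_*-\underline z)$. Starting from $z=0$, we get $\liminf_t\min_jz_j\ge z_*$. Hence $\liminf_t\Phi(x_t)\ge\mu Bz_*^2/2$, and (14) gives the claim. ∎

When $B=2^m-1$, the hyperplanes of the binary projective space form a suitable family with $D=B$. Dimension $2B$ then suffices. Also, the spectral radius is continuous, so divergence persists if a small ridge term makes each client strongly convex.

### C. The Threshold

Fix $K$, $\eta$, $L$ and $\mu$. Call $B$ *safe* if (1) has bounded iterates for every instance satisfying Assumption 1, every initial point and every $B$-schedule. Let $B^\star$ be the largest safe value, or 0 if there is none.

*Corollary 1 (Longest Safe Period).* If $\kappa\ge2$ and $5s\sqrt\kappa<1$, then

$$\frac{64\,(1-5s\sqrt\kappa)^2}{(\sqrt\kappa+40)^2s^2}-1\le B^\star\le\frac{64\,(1+s)^2}{(\kappa-1)s^2}+\frac32.$$

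In particular, as $\kappa\to\infty$ and $s\sqrt\kappa\to0$,

$$B^\star=\frac{64+o(1)}{\kappa\,\big((K-1)\eta L\big)^2}.$$

*Proof.* Solve (6) for $B$ to get the lower bound. Theorem 2(a) gives the upper bound. ∎

Freezing also has a cost below the threshold. For fixed $\varepsilon$ in (6) and $\kappa,B\ge2$, Theorems 1 and 2(b) show that the worst-case limiting error is $\Theta(s^2B\zeta^2/\mu)$. This is $B$ times the order that (7) gives without freezing.

## V. Divergence Under the APF Controller

The schedule of Theorem 2 is fixed in advance. It is natural to hope that APF's stability check would notice a divergence and thaw the parameters. We show that it need not.

*The Controller.* We follow [1, Section IV-B and Eq. (17)]. Each parameter has variables $E$, $A$ and $\ell$, all initially zero. After each round in which it is active and changes by $\Delta$, we set

$$E\leftarrow\alpha E+\Delta,\qquad A\leftarrow\alpha A+|\Delta|.$$

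We omit the common factor $1-\alpha$ and do not update these variables in frozen rounds. The parameter *passes* if its effective perturbation $|E|/A$ is below $\gamma$. A pass adds one to $\ell$, and a failure halves $\ell$, rounding down. The parameter is then frozen for $\ell$ rounds.

*Theorem 3 (Divergence of APF).* Let $0<\alpha<1$, $\frac{1-\alpha}{1+\alpha}<\gamma<1$ and $0<\eta\le1/20$. For all sufficiently large $K$, there are two strongly convex, 20-smooth quadratic clients on $\mathbb R^2$ and an initial point with the following property. APF passes every check from round 2 onward, and $\log\|x_t\|=\Theta(\sqrt t)$.

The defaults of [1], $\alpha=0.99$ and $\gamma=0.05$, satisfy the hypothesis.

*Proof.* Choose $\rho\in(1,3/2]$ with $(\rho-\alpha)/(\rho+\alpha)<\gamma$, and put $b=\frac94\sqrt\rho<3$. Let $F_i(x)=\frac12(x-o_i)^TH_i(x-o_i)$, where

$$H_1=\begin{pmatrix}1&b\\b&9\end{pmatrix},\qquad H_2=2\begin{pmatrix}9&-b\\-b&1\end{pmatrix}.$$

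Their eigenvalues lie in $(0,20)$. All limits below are as $K\to\infty$, and superscripts on $x$, $o_i$ and $u$ denote coordinates.

*Step 1: Three kinds of round.* With both parameters active, a round is $x\mapsto x^\circ+Q(x-x^\circ)$. Here $Q=\frac12\sum_i(I-\eta H_i)^K\to0$, and $x^\circ$ is the fixed point.

The smallest eigenvalue $\lambda_0$ of $H_1$ is below 1, and its eigenvector has no zero entry. The smallest eigenvalue of $H_2$ is $2\lambda_0$. Hence $|Q_{12}|=\Theta((1-\eta\lambda_0)^K)$.

With just one parameter active, the two possible rounds are

$$x^1\leftarrow r_1x^1-c_1x^2+\psi_1,\qquad x^2\leftarrow r_2x^2+c_2x^1+\psi_2.$$

Local training converges to minimization in that parameter. So $r_1\to0$ and $c_1,c_2\to\frac12(b-b/9)=\sqrt\rho$. Also,

$$0<r_2=\tfrac12\big[(1-9\eta)^K+(1-2\eta)^K\big]=o(|Q_{12}|).\tag{15}$$

The map $(o_1,o_2)\mapsto(x^\circ,\psi_1,\psi_2)$ is linear. Its limit is

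$$x^\circ=\frac{o_1+o_2}2,\qquad\psi_1=\frac{o_1^1+o_2^1}2+\frac b2\Big(o_1^2-\frac{o_2^2}9\Big),\qquad\psi_2=\frac{o_1^2+o_2^2}2+\frac b2\Big(\frac{o_1^1}9-o_2^1\Big).$$

This limit is invertible. For large $K$, we may therefore set $\psi_1=\psi_2=0$ and prescribe $x^\circ$ freely.

*Step 2: The start.* Let

$$u=\Big(-\frac{Q_{12}}{\alpha+Q_{11}},\,1\Big),\qquad x_0=(0,\alpha^2)-u-Qu,\qquad x^\circ=x_0+(I-Q)^{-1}u.$$

Round 0 has update $u$. Both effective perturbations equal 1, so nothing is frozen. Round 1 has update $Qu$, and it ends at $x_2=(0,\alpha^2)$.

Since $(Qu)^1=-\alpha u^1$, parameter 1 now has $E=0$ and $A=2\alpha|u^1|\ge|Q_{12}|$, so it passes. Parameter 2 has $|E|/A\to1$, so it fails.

In round 2, only parameter 2 is active, and $x_3=(0,r_2\alpha^2)$. It now has $E=o(1)$ and $A=2\alpha^2+o(1)$, so it passes. After its first pass, each parameter thus satisfies

$$\gamma A-|E|\ge\gamma|Q_{12}|.\tag{16}$$

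*Step 3: The alternation.* While all checks pass, parameter 1 is active in rounds $3,6,10,\dots$, and parameter 2 in rounds $4,7,11,\dots$. Each such pair of rounds applies

$$T=\begin{pmatrix}r_1&-c_1\\c_2r_1&r_2-c_1c_2\end{pmatrix}\to\begin{pmatrix}0&-\sqrt\rho\\0&-\rho\end{pmatrix}.$$

For large $K$, the matrix $T$ has real eigenvalues $-\hat\rho$ and $\nu$, with $\hat\rho>1$, $(\hat\rho-\alpha)/(\hat\rho+\alpha)<\gamma$ and $|\nu|\le\alpha/2$. Its spectral projections converge. In the limit, $(0,1)$ has component $(1/\sqrt\rho,1)$ along the unstable eigenvector.

The update of either parameter in the $k$th pair is therefore

$$\xi(-\hat\rho)^{k-1}+\xi'\nu^{k-1},\qquad\xi\ne0,\quad|\xi|+|\xi'|=O(r_2).$$

Taken alone, the first terms of these updates would contribute $E'$ and $A'$ after $k$ pairs, where

$$|E'|\le|\xi|\frac{\hat\rho^k+\alpha^k}{\hat\rho+\alpha},\qquad A'=|\xi|\frac{\hat\rho^k-\alpha^k}{\hat\rho-\alpha}.$$

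Thus $\gamma A'-|E'|\ge-2|\xi|\alpha^k$. The second terms change each of $E$ and $A$ by at most $2|\xi'|\alpha^{k-1}$. Together with (15) and (16), this gives

$$\gamma A-|E|\ge\alpha^k\Big(\gamma|Q_{12}|-2|\xi|-\frac{4|\xi'|}\alpha\Big)>0$$

for all $k$, once $K$ is large. By induction, every check passes. By round $t$ there have been $k=\sqrt{2t}+O(1)$ pairs, and $\|x_t\|=\Theta(\hat\rho^{\,k})$. ∎

The check fails because it is invariant under scaling: a slowly growing oscillation cancels almost as well as a bounded one.

APF also halves $\gamma$ when 80% of the parameters are frozen. This does not help. Append a third parameter with loss $\frac12(x^3)^2$, initialized at 1. Its updates have constant sign, so it is never frozen, and the frozen fraction never exceeds $2/3$.

## VI. Implementation

Our results suggest two changes to APF.

*Capping the Freezing Period.* Restrict $\ell$ to at most $B-1$, where $B$ satisfies (6). Theorem 1 then applies regardless of the outcomes of the checks.

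*Rolling Back Once per Round.* Let clients take their $K$ steps without a mask, and restore the frozen values just before synchronization. The same parameters are transmitted, and the clients still agree at the end of each round. If $\mathcal T$ denotes an ordinary FedAvg round, the iteration becomes

$$x_{t+1}=x_t+M_t\big(\mathcal T(x_t)-x_t\big).\tag{17}$$

The following statement combines the surrogate loss of Charles and Konečný [7] with a classical argument for unrestricted products of contractions [8], [9].

*Proposition 1 (Late Rollback).* Suppose the clients are quadratic, Assumption 1 holds, and every parameter is active infinitely often. Then (17) converges to the unique fixed point $x^\circ$ of $\mathcal T$, for every $K$ and every $\eta\le1/L$.

*Proof.* Let $H_i$ be the client Hessians, and put $\tilde H=I-\frac1n\sum_i(I-\eta H_i)^K$. Then $\eta\mu I\preceq\tilde H\preceq I$, and $\mathcal T(x)-x=-\nabla\Psi(x)$ for $\Psi(x)=\frac12\|x-x^\circ\|_{\tilde H}^2$. Hence

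$$\Psi(x_{t+1})\le\Psi(x_t)-\tfrac12\|M_t\nabla\Psi(x_t)\|^2.$$

In particular, the iterates are bounded, and each round is nonexpansive in the $\tilde H$-norm.

Suppose that $\bar x\ne x^\circ$ is a limit point, and let $J=\{j:\partial_j\Psi(\bar x)\ne0\}$. A round that freezes all of $J$ fixes $\bar x$. So whenever the iterate comes close to $\bar x$, it stays close until a parameter in $J$ is activated. That round decreases $\Psi$ by at least a fixed positive amount. This happens infinitely often, contradicting $\Psi\ge0$. ∎

Thus, on the instances of Theorems 2 and 3, ordinary FedAvg converges, and so does the same freezing rule with late rollback.

## VII. Additional Related Work

*Local Training Without Freezing.* Khaled et al. [10] analyze local training in terms of heterogeneity at the optimum, and we borrow (3) from that approach. Surrogate losses for quadratics appear in [7], and Moreau envelopes in [11]. Glasgow et al. [12] and Wang [13] give sharp bounds on the error or bias of local updates. These works have no changing mask.

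*Masked Training.* Shulgin and Richtárik [14] identify a residual error in subnetwork training on quadratics. Yan et al. [15] study the regularization induced by update masks. Neither concerns the length of a freezing period.

*Coordinate and Asynchronous Iterations.* Step 2 of Theorem 1 adapts the usual comparison of gradients over a cycle of coordinate descent [16]. Chazan and Miranker [17] showed that asynchronous execution can destabilize a convergent linear iteration. Here there are no stale reads, and the instability comes from the dependence of client drift on the mask. The balanced set families in Theorem 2 are classical block designs.

## VIII. Discussions

*Scope of the Threshold.* Corollary 1 is a worst-case statement, and the dimension of its hard instance grows with $B$. The constant 64 is proved only in the stated limit. Theorem 3 uses the actual controller, but it needs large $K$ and a chosen initial point. We do not know whether that controller can attain the small-step threshold of Theorem 2.

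*Relation to the Guarantee for APF.* Our examples do not contradict [1, Theorem 2], whose hypotheses exclude them. They show that passing the stability check does not justify treating a round as one gradient step.

*Beyond the Present Model.* We use exact gradients and full participation, and we report no experiments. Whether late rollback is stable for all periods on nonquadratic convex clients is left open.

## IX. Conclusion

For convex smooth clients with a strongly convex average, local steps place a limit on how long a parameter can safely stay frozen. In the worst case, that limit is asymptotically $64/(\kappa((K-1)\eta L)^2)$ rounds. APF's stability check does not by itself ensure stability. A cap satisfying (6) does, and for quadratic clients so does rolling back once per round.
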